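# Token Selection in Attention Learns from Random and Even Reversed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer can fit a small fraction of wrong labels through token selection alone and still generalize. We ask how large this fraction can be, in the model of Sakamoto and Sato with $T$ tokens and a fixed linear head. We find the exact threshold in the limit of long training, and it is not $1/2$. It is at least $1-1/T$, and confusing tokens can push it above $1$. In that case a model trained only on reversed labels fits all of them, and its error on clean test data vanishes. We then show that token selection needs no supervision. With random labels and a random head, attention learns to select the relevant token of unseen inputs with probability tending to one exactly when $n\,\mathrm{SNR}^4\to\infty$, where $n$ is the sample size and $\mathrm{SNR}$ is the signal-to-noise ratio. We also compute the success probability throughout the critical window.

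## 1 Introduction

Gradient descent trains an attention layer to select one token from each input (Tarzanagh et al., 2023a,b). Sakamoto and Sato (2025) showed that this mechanism alone can overfit benignly. In their model, each input contains one relevant token and a confusing token that weakly indicates the opposite class. The head is fixed. Attention fits a clean label by selecting the relevant token, and it fits a flipped label by selecting the confusing token. On unseen inputs, it selects the relevant token.

Their proof treats signal learning as a competition between clean and flipped samples, and it requires the flip rate $\eta$ to be below a small constant. This picture suggests that the true threshold is $1/2$, where the labels become independent of the inputs. We examine this expectation through two questions: (Q1) *What is the largest label noise that token selection tolerates?* (Q2) *What does attention select when neither the labels nor the head carry information?*

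**Contribution.** We show that a flipped sample does not cancel a clean one. Selecting a token means raising it above $T-1$ others, so the selected token gains much more than any single rejected token loses. Flipped samples can even help, because the confusing token that fits them contains a class signal.

This leads to an exact noise threshold $\eta^*\ge 1-1/T$, which can exceed $1$ (Theorem 4.1). For random labels, we obtain the limiting probability of learning the relevant token, both for weak heads (Theorem 4.2) and for random heads (Corollary 4.3). Table 1 compares these results with earlier guarantees.

*Table 1: Generalization guarantees for attention models that overfit.*

| Paper | Label noise | Head or value weights | Sharp in $\eta$ |
|---|---|---|---|
| Jiang et al. (2024) | $\eta=0$ | trained | |
| Magen et al. (2024) | $\eta\le 1/C$ | trained | |
| Zhang et al. (2025) | $\eta<1/2$ | trained | |
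| Sakamoto and Sato (2025) | $\eta\le 1/C$ | fixed and aligned | |
| This work | all $\eta\in[0,1]$ | fixed; may be random at $\eta=1/2$ | ✓ |

## 2 Related Work

**Token-selection in Attention.** Tarzanagh et al. (2023a,b) introduced the max-margin description of token selection. They also linked the absence of spurious local directions to all tokens being support vectors, an idea that we use. Vasudeva et al. (2024) proved global convergence for nearly orthogonal tokens whose non-optimal scores are equal. Wu et al. (2025) characterized the limit direction with trained embeddings, assuming that it exists. Varre et al. (2026) proved that gradient flow drives the softmax to a one-hot vector in a simplified model. Our subject is which token the limit selects on unseen data when the labels are uninformative or wrong.

**Benign Overfitting.** In high-dimensional linear classification, every training point is often a support vector, which makes the max-margin solution explicit (Hsu et al., 2021; Cao et al., 2021). We follow this strategy. Table 1 lists the closest results for attention, all of which assume $\eta<1/2$.

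**Learning from Random Labels.** Maennel et al. (2020) showed that random labels align first-layer weights with the principal components of the data. Anagnostidis et al. (2023) found empirically that random labels give useful features under data augmentation. Our mechanism uses no augmentation and is not a covariance effect. Success depends on the *sign* of the attention weights along the class signal, which decides whether the relevant token is selected or avoided.

## 3 Problem Setting

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\hat u=u/\|u\|$. Norms are Euclidean or operator norms unless marked otherwise. The softmax is $\mathbb S$, and $\Phi$ is the standard normal distribution function. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals. The relation $\asymp$ means equality up to constant factors.

### 3.2 Data Model

We use the data model of Sakamoto and Sato (2025), allowing any number of confusing tokens.

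**Definition 3.1.** Let $\mu_{+1},\mu_{-1}\in\mathbb R^d$ be orthogonal vectors of norm $\|\mu\|$. Partition $[T]$ into $\{1\}$, $\mathcal W$ and $\mathcal I$. Draw $Y^*$ uniformly from $\{\pm1\}$, and draw independent noise vectors $\epsilon_t\sim N(0,\sigma^2I_d)$. The input $X=(x_1,\dots,x_T)^\top$ consists of:

1. the *relevant* token $x_1=\mu_{Y^*}+\epsilon_1$;
2. the *weakly relevant* tokens $t\in\mathcal W$, each of a fixed type, either $x_t=\rho\mu_{Y^*}+\epsilon_t$ or the *confusing* type $x_t=\rho\mu_{-Y^*}+\epsilon_t$;
3. the *irrelevant* tokens $x_t=\epsilon_t$ for $t\in\mathcal I$.

The observed label $Y$ is $-Y^*$ with probability $\eta\in[0,1]$ and $Y^*$ otherwise. We set $\rho=0$ if $\mathcal W=\emptyset$.

The training set consists of $n$ independent samples $(X_i,Y_i)$, with tokens $x_{i,t}$. Let $M=(\mu_{+1},\mu_{-1})$ and write $x_t=Mh_t+\epsilon_t$. Thus $h_t\in\mathbb R^2$ records how much of each class signal the token contains. Put
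$$\mathrm{SNR}=\frac{\|\mu\|}{\sigma\sqrt d},\qquad \kappa=n\,\mathrm{SNR}^2 .$$

### 3.3 Attention Model

The model is
$$f(X)=\nu^\top X^\top\mathbb S(XW^\top p),$$
with trainable $W\in\mathbb R^{d\times d}$ and $p\in\mathbb R^d$, and a fixed head $\nu\ne0$. We write $u=W^\top p$ and $s=\mathbb S(Xu)$. We measure the head by
$$\beta_k=\frac{\langle\nu,\mu_k\rangle}{\sigma\|\nu\|},\qquad k\in\{\pm1\}.$$
The *score* of a training token is $\gamma_{i,t}=Y_i\nu^\top x_{i,t}$. The scores are almost surely distinct, and $o_i=\arg\max_t\gamma_{i,t}$ is the *optimal token* of sample $i$.

### 3.4 Gradient-descent Training

Both $W$ and $p$ are trained on the loss
$$L=\frac1n\sum_{i=1}^n\ell\big(Y_if(X_i)\big),\qquad \ell(z)=\log(1+e^{-z}).$$
Our results hold for gradient flow. They also hold for gradient descent with any constant step size $\alpha\le\alpha_0$, where $\alpha_0>0$ depends on the training set, the head and the initialization.

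With $\tau$ denoting training time, we study
$$A_k=\lim_{\tau\to\infty}\mathbb E\big[s_1(\tau)\mid Y^*=k\big],\qquad \mathrm{Err}=\lim_{\tau\to\infty}\Pr\big[Y^*f_\tau(X)\le0\big].$$
Both averages are over a fresh input, so both limits are functions of the training set. The first is the attention paid to the relevant token, and the second is the clean test error. We prove that these limits exist with probability tending to one.

### 3.5 Assumption on Parameters

Assumption (A1) makes the noise vectors nearly orthogonal and keeps the signal visible at test time. Assumption (A2) limits the coupling that weakly relevant tokens create between samples. Both hold throughout the benign overfitting regime of Sakamoto and Sato, where $\kappa\to0$ and $\|\mu\|\ge\sigma d^{3/8}$. They also allow $\kappa\to\infty$ when $\rho$ is small. Assumption (A4) holds almost surely for Gaussian initialization of any scale.

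As $n\to\infty$, we assume:

- **(A1)** $(\kappa+\kappa^{-1})\,n/\sqrt d\to0$.
- **(A2)** $\kappa\rho\to0$.
- **(A3)** $T$, the token types and $\eta$ are fixed, $\mathcal I\neq\emptyset$, and $\rho\to\rho_0\in[0,1)$.
- **(A4)** $W(0)W(0)^\top-p(0)p(0)^\top$ is invertible.

## 4 Main Results

We assume (A1)–(A4) throughout. The first theorem answers (Q1). For large $n$, its condition on the head follows from the head and weak-signal assumptions of Sakamoto and Sato.

**Theorem 4.1 (Label noise threshold).** *Suppose that there is at least one confusing token and that $k\rho\beta_k\ge2\sqrt{\log n}$ for $k=\pm1$. Let*
$$\eta^*=1-\frac1T+\frac{\rho_0\,|\mathcal I|}{(1-\rho_0)\,T}.$$
*With probability tending to one, $Y_if_\tau(X_i)>0$ for all $i\in[n]$ and all large $\tau$. Moreover, the following limits hold in probability.*

1. *(Benign Overfitting) If $\eta<\eta^*$, then $A_{+1},A_{-1}\to1$ and $\mathrm{Err}\to0$.*
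2. *(Harmful Overfitting) If $\eta>\eta^*$, then $A_{+1},A_{-1}\to0$. If also $\rho_0>0$, then $\mathrm{Err}\to1/2$.*

*In particular, if $\rho_0(|\mathcal I|+1)>1$, then overfitting is benign for every $\eta\in[0,1]$.*

A threshold above $1/2$ is possible because the head determines which signal belongs to which class. One might suspect that the head is also what identifies the relevant token. The next two results answer (Q2) and show that a very weak head, or a random one, is enough. Define
$$c_T=\frac{\mathbb E\big[(\max_{t\le T}Z_t)^2\big]-1}{\sqrt{8(T-1)}},$$
which is positive for $T\ge3$.

**Theorem 4.2 (Random labels).** *Let $\eta=1/2$, $T\ge3$ and $\rho_0=0$. Suppose that $|\beta_{+1}|\asymp|\beta_{-1}|$ and $\sqrt n\,\beta_k^2\to B_k\in[0,\infty]$. Then $(A_{+1},A_{-1})$ converges in distribution to a pair of independent Bernoulli variables with means $\Phi(c_TB_{+1})$ and $\Phi(c_TB_{-1})$.*

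*In particular, if $B_{\pm1}=\infty$, then $A_{\pm1}\to1$ in probability and*
$$\mathrm{Err}=\tfrac12\Phi(-\beta_{+1})+\tfrac12\Phi(\beta_{-1})+o_P(1).$$

This is the error of an oracle that passes the relevant token to the head. The signs of $\beta_{\pm1}$ do not affect the limiting probability of finding that token.

**Corollary 4.3 (Random labels and a random head).** *Let $\eta=1/2$, $T\ge3$ and $\rho_0=0$. Let $\nu$ be a centered isotropic Gaussian vector independent of the data, and suppose that $\sqrt n\,\mathrm{SNR}^2\to B\in[0,\infty]$. Then $(A_{+1},A_{-1})$ converges in distribution to a pair of independent Bernoulli variables with mean $\mathbb E\,\Phi(c_TBZ^2)$.*

Thus the relevant token is learned if $n\,\mathrm{SNR}^4\to\infty$, while for $n\,\mathrm{SNR}^4\to0$ a fair coin decides each class. For example, $d=n^5$ and $\rho=0$ satisfy (A1) and (A2) whenever $n^{-1}\le\mathrm{SNR}\le1$, a range that contains the transition.

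**Remark 4.4 (Overfitting causes the learning).** Let $\eta=1/2$ and $\mathcal W=\emptyset$. The population loss is $\mathbb E\varphi(f(X))$, where $\varphi(z)=\log(2\cosh(z/2))$ is Lipschitz and strictly increasing in $|z|$. In units of $\sigma\|\nu\|$, uniform attention outputs $N(\beta_k/T,1/T)$ on class $k$, and the relevant token outputs $N(\beta_k,1)$. Selecting the relevant token therefore has strictly larger population loss than uniform attention.

By Cauchy–Schwarz, $|\mathbb E\varphi(f(X))-\mathbb E\varphi(\nu^\top x_1)|\le C\sqrt{1-\mathbb Es_1}$. Hence any model whose population loss is at most that of uniform attention has $\mathbb Es_1\le1-c$, where $c>0$ depends only on $T$, $\beta_{\pm1}$ and $\sigma\|\nu\|$. Descent on the population loss from uniform attention never reaches the selection that overfitting finds.

### 4.1 Key Techniques

The labels and the head influence the limit only through the optimal tokens. Their effect on unseen data is summarized by one vector.

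**Definition 4.5 (Selection excess).** The excess of class signal in the optimal tokens is
$$\Delta=\frac1n\sum_{i=1}^n\Big(h_{i,o_i}-\frac1T\sum_{t=1}^Th_{i,t}\Big)\in\mathbb R^2 .$$

To use $\Delta$, we must show that training reaches the optimal tokens. This requires control of every other selection on which it might stall.

**Definition 4.6 (Tight vector).** Given a selection $b\in[T]^n$, put $v_{i,t}=x_{i,b_i}-x_{i,t}$ for $t\ne b_i$. A vector $u=\sum c_{i,t}v_{i,t}$, with coefficients of any sign, is *tight* for $b$ if $\langle v_{i,t},u\rangle\ge1$ for all such $(i,t)$, with equality whenever $c_{i,t}\neq0$.

The *max-margin selector* $u^*$ minimizes $\|u\|$ subject to these inequalities for $b=o$. It is tight by the KKT conditions.

Appendix B defines a *good run*, an event on the inputs alone whose probability tends to one. The following lemmas hold on a good run for large $n$, simultaneously for all labels and all heads with distinct scores.

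**Lemma 4.7 (Every token is a support vector).** *The $nT$ training tokens are linearly independent. For every selection $b$, all coefficients of every tight vector are positive.*

**Lemma 4.8 (Limit of training).** *We have $u(\tau)/\log\tau\to u^*$ as $\tau\to\infty$.*

**Lemma 4.9 (Attention value of class signals).** *Let $\chi=\big(\kappa^{-1}+\frac{T-1}{2T}\big)^{-1}$. Then*
$$\big\|M^\top u^*/\chi-\Delta\big\|=o\big(\|\Delta\|+n^{-1/2}\big),\qquad \sigma\|u^*\|=o\big(\chi n^{-1/2}\big).$$

Without weakly relevant tokens, Lemma 4.9 says that attention learns the relevant token when it is optimal in more than a $1/T$ fraction of the samples of its class. A majority is not needed. A random label makes the largest or the smallest value of $\nu^\top x_t$ optimal. The relevant token has a shifted mean, so it is extreme more often than the others, whichever way it is shifted. For a small shift, this advantage is of order $\beta_k^2$, and it competes with sampling fluctuations of order $n^{-1/2}$.

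## 5 Examples

The following values are limits computed from the theorems, not simulations.

**Moderate sequence length.** Sakamoto and Sato use $T=8$, $\rho=0.1$ and $|\mathcal I|=5$ in their synthetic experiments. For this token structure, $\eta^*=17/18\approx0.94$.

**Reversed labels.** Take $\rho=0.1$, $\nu\propto\mu_{+1}-\mu_{-1}$ and $T=22$, with eleven confusing and ten irrelevant tokens. The confusing tokens together outweigh the relevant one, so uniform attention has clean test error tending to $1$. Here $\eta^*=199/198>1$. Training with *every* label reversed fits all of these labels and brings the clean test error to $0$.

**Random labels.** Take $\mathcal W=\emptyset$, $T=900$ and $\beta_{+1}=-\beta_{-1}=3$. Uniform attention has test error $\Phi(-0.1)\approx0.46$. After training on random labels, the error is $\Phi(-3)\approx0.0013$.

## 6 Conclusion

We determined the label noise threshold of benign overfitting in token selection, and we showed that attention can find relevant tokens without any supervision. Both results come from the same fact: overfitting favors the signals that appear in selected tokens more than in average tokens.

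Our statements concern the limit of long training. We do not bound the time needed to approach this limit, and the step size $\alpha_0$ is not explicit. The cases of a trained head and of non-vanishing $\kappa\rho$ are not covered.

# Appendix

## A Comparison with Existing Work

**Comparison with Sakamoto and Sato (2025).** Their induction compares the gradient contributions of clean and flipped samples up to constant factors, and a small $\eta$ absorbs those factors. This gives an explicit training time, which we do not obtain. The noise threshold depends on the exact ratio of the two contributions. We recover that ratio from the max-margin limit.

**Comparison with implicit bias studies.** The global convergence result of Vasudeva et al. (2024) requires equal scores for all non-optimal tokens, which fails here. We therefore prove Lemma 4.8 directly. The logarithmic time scale comes from Soudry et al. (2018). The conserved matrix and the preconditioned dynamics are standard for linear networks (Arora et al., 2018).

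## B Preliminaries

### B.1 Notation

Lemmas 4.7 and 4.9 are invariant under a common rescaling of the tokens. In this appendix and in their proofs, we therefore take $\sigma^2=1/d$, so that $M^\top M=(\kappa/n)I_2$.

Stack the training tokens as the rows of
$$\mathcal X=HM^\top+E\in\mathbb R^{nT\times d},$$
where $H$ has rows $h_{i,t}$ and $E$ contains the noise. Let $\Pi$ project onto the span of the two signals, and put $\Pi^\perp=I-\Pi$. Let $\psi=n/\sqrt d$, which tends to zero by (A1).

### B.2 High-probability Events

We use Corollary 5.35 of Vershynin (2012). It states that, with probability at least $1-2e^{-x^2/2}$, the singular values of an $N\times m$ standard Gaussian matrix with $N\ge m$ all lie within $\sqrt m+x$ of $\sqrt N$.

Apply it with $x=\sqrt n$ to the $nT\times2$ and $(d-2)\times nT$ matrices representing $\sqrt d\,E\Pi$ and $\sqrt d\,\Pi^\perp E^\top$. With probability tending to one,
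$$\|E\Pi\|\le C\sqrt{n/d},\qquad \|E\Pi^\perp E^\top-I\|\le C\sqrt{n/d},\tag{1}$$
where $C$ depends only on $T$. By Chebyshev's inequality, each true class also has $n/2\pm n^{3/4}$ samples with probability tending to one. A *good run* is the intersection of these events.

## C Proof of the Main Theorems

### C.1 Preliminary Lemmas

All error terms in this subsection are uniform over good runs and selections.

**Proof of Lemma 4.7.** By (1), for large $n$ and every $a\in\mathbb R^{nT}$,
$$\|\mathcal X^\top a\|^2\ge\|\Pi^\perp E^\top a\|^2\ge\tfrac12\|a\|^2.$$
This gives linear independence.

*Step 1: decomposition of the logits.* Let $u$ be tight for $b$. Write $u=\mathcal X^\top a$, where $a_{i,t}=-c_{i,t}$ for $t\ne b_i$ and $\sum_ta_{i,t}=0$. Tightness gives
$$\tfrac12\|a\|^2\le\|u\|^2=\sum c_{i,t}\le\sqrt{nT}\,\|a\|.$$
Hence $\|a\|$ and $\|u\|$ are $O(\sqrt n)$. Put $z=\mathcal Xu$ and $\lambda=M^\top u$. Then
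$$z=a+H\lambda+R_1,\qquad \lambda=\frac\kappa nH^\top a+R_2,\tag{2}$$
where $R_1=E\Pi u+(E\Pi^\perp E^\top-I)a$ and $R_2=M^\top E^\top a$. By (1),
$$\|R_1\|=O(\psi),\qquad \|R_2\|=O\big(\psi\sqrt{\kappa/n}\big).\tag{3}$$
The weakly relevant tokens contribute at most $\kappa\rho\|a\|_1/n=O(\kappa\rho)$ to $\lambda$. Thus (A1) and (A2) give
$$\lambda_k=\frac\kappa n\sum_{i:\,Y_i^*=k}a_{i,1}+o(1).\tag{4}$$

*Step 2: the coefficient of the relevant token.* Let $\omega=\rho\|\lambda\|_\infty+\|R_1\|_\infty$. Fix a sample of true class $k$ and drop its index. By (2), the numbers $q_t=z_t-a_t$ satisfy $|q_1-\lambda_k|\le\omega$ and $|q_t|\le\omega$ for $t\ne1$. Put $\zeta=z_b-1$. Tightness says that $z_t\le\zeta$ for $t\neq b$, and that $z_t\in\{\zeta,\zeta+1\}$ whenever $a_t\ne0$.

If $a_1>0$, then $a_t<0$ for some $t\neq1$, and so $z_1\le z_t+1\le\omega+1$.

If $a_1<0$, then $z_1\ge\zeta$, and so
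$$Tz_1+1\ge\sum_tz_t=\sum_tq_t\ge\lambda_k-T\omega.$$
Since $a_1=z_1-q_1$, every sample of class $k$ satisfies
$$-\Big(\frac{1+(T-1)\lambda_k}{T}+2\omega\Big)_+\le a_1\le(1-\lambda_k+2\omega)_+.\tag{5}$$

*Step 3: we show that $(1+\kappa)\omega\to0$.* By passing to subsequences, we may assume that $\kappa\to0$ or that $\kappa$ is bounded away from zero.

In the first case, (2) gives $\lambda\to0$, and the claim follows.

In the second case, (A2) gives $\rho\to0$. Suppose that $|\lambda_k|=\|\lambda\|_\infty>2$. Then $\omega=o(|\lambda_k|)$, so (5) gives $\lambda_ka_{i,1}\le0$ for every sample of class $k$. This contradicts (4). Hence $\|\lambda\|_\infty\le2$ and $\omega=O(\rho+\psi)$. The claim now follows from (A1) and (A2).

*Step 4: positivity.* Suppose that a sample of class $k$ has $a_j\ge0$ for some token $j\ne b$. Then $q_j\le z_j\le\zeta$. For each $t\neq b$, either $a_t=0$ or $z_t=\zeta$, so $-a_t\le(q_t-\zeta)_+$. Therefore
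$$\zeta+1-q_b=a_b=-\sum_{t\ne b}a_t\le\sum_{t\neq b}(q_t-\zeta)_+ .$$
It follows that
$$1\le\sum_{t}(q_t-\zeta)_+\le\sum_t(q_t-q_j)_+\le\max\{\lambda_k,-(T-1)\lambda_k\}+2T\omega .$$
There are two possibilities.

- If $\lambda_k\ge1-2T\omega$, then (5) gives $a_{i,1}\le(2T+2)\omega$ throughout class $k$. By (4) and Step 3, $\lambda_k\le o(1)$, a contradiction.
- If $(T-1)\lambda_k\le-1+2T\omega$, then (5) gives $a_{i,1}\ge-4\omega$ throughout class $k$. By (4) and Step 3, $\lambda_k\ge-o(1)$, again a contradiction.

Hence every $c_{i,t}=-a_{i,t}$ is positive. ∎

**Proof of Lemma 4.9.** Apply the preceding proof to $u=u^*$. All of its constraints are equalities, by Lemma 4.7.

Let $Q$ be the projection of $\mathbb R^{nT}$ that subtracts the mean within each sample, and let $\mathbf 1_o$ be the indicator of the optimal tokens. Then $Qz=Q\mathbf 1_o$ and $Qa=a$. The first equation of (2) gives
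$$a=Q(\mathbf 1_o-H\lambda-R_1).$$
Substitute this into the second equation. Since $\Delta=H^\top Q\mathbf 1_o/n$, we obtain, with $\Sigma=H^\top QH/n$,
$$(\kappa^{-1}I+\Sigma)\lambda=\Delta-\frac1nH^\top QR_1+\frac{R_2}\kappa=\Delta+o(n^{-1/2}).$$
The last step uses $\|H\|\le\sqrt{nT}$, (3) and (A1).

The classes are balanced on a good run, so $\Sigma=\frac{T-1}{2T}I+O(\rho)+o(1)$. Since $\chi=O(1)$ and $\chi\rho\le\kappa\rho\to0$, we have $\kappa^{-1}I+\Sigma=\chi^{-1}(I+o(1))$. This proves the first estimate.

Finally, $\sigma\|u^*\|=O(\sqrt{n/d})=O(\psi n^{-1/2})$, and $\psi/\chi\to0$ by (A1). ∎

Lemma 4.8 is proved in Appendix D. It implies that $Y_if_\tau(X_i)\to\gamma_{i,o_i}$ on the training set.

On a fresh input, the values $\langle x_t,u^*\rangle$ are almost surely distinct, and the values $\nu^\top x_t$ are almost surely nonzero. By bounded convergence, $A_k$ and $\mathrm{Err}$ exist and are computed by selecting the token that maximizes $\langle x_t,u^*\rangle$. Given the training set, the fresh noise contributes $N(0,\sigma^2\|u^*\|^2)$ to this logit. Lemma 4.9 therefore gives
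$$\langle x_t,u^*\rangle/\chi=\langle h_t,\Delta\rangle+o_P\big(\|\Delta\|+n^{-1/2}\big),\tag{6}$$
where the probability is over both the training set and the fresh input.

### C.2 Analysis of Label Noise

**Proof of Theorem 4.1.** Write $\beta=(\beta_{+1},\beta_{-1})$. Within each sample,
$$\frac{\nu^\top x_t}{\sigma\|\nu\|}=\langle h_t,\beta\rangle+Z_t .\tag{7}$$

*Training data.* With probability at least $1-2T/n$, all $nT$ normal variables in the training set have absolute value below $2\sqrt{\log n}$. In every sample, (7) then has the sign of $Y^*$ for the relevant token and the opposite sign for a confusing token. Thus $\gamma_{i,o_i}>0$ for every $i$, and all labels are eventually fitted.

*Generalization.* Both $\rho|\beta_k|$ and $(1-\rho)|\beta_k|$ diverge. By (7), the optimal token of a clean sample is the relevant token with probability tending to one. Likewise, the optimal token of a flipped sample is a confusing token with probability tending to one.

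The summands of $\Delta$ are independent and bounded. Hence, for both $k$, in probability,
$$\Delta_k\to\Delta_\infty:=\frac12\Big(1-\eta+\rho_0\eta-\frac{1+\rho_0|\mathcal W|}{T}\Big)=\frac{1-\rho_0}{2}\,(\eta^*-\eta).$$
The last equality uses $T=1+|\mathcal W|+|\mathcal I|$. By (6), the rescaled logits of the relevant, weakly relevant and irrelevant test tokens converge to $\Delta_\infty$, $\rho_0\Delta_\infty$ and $0$, respectively.

If $\eta<\eta^*$, the relevant token is selected with probability tending to one, and by (7) it is classified correctly with probability tending to one.

If $\eta>\eta^*$, the relevant token loses to the irrelevant tokens. When $\rho_0>0$, so do the weakly relevant tokens. The irrelevant token with the largest logit is independent of $Y^*$, so $\mathrm{Err}\to1/2$.

Finally, $\eta^*>1$ is equivalent to $\rho_0(|\mathcal I|+1)>1$. ∎

### C.3 Analysis of Random Labels

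**Proof of Theorem 4.2.** For $m\in\mathbb R^T$, let $\pi_t(m)$ be the probability that $t$ maximizes $Y(m_t+Z_t)$, where $Y$ is an independent fair sign. As a Gaussian convolution, $\pi_t$ is smooth. It is also even, and $\pi_t(0)=1/T$. Thus, near zero,
$$\pi_t(m)=\frac1T+\frac12m^\top\nabla^2\pi_t(0)\,m+O(\|m\|^4).\tag{8}$$

Along the first coordinate vector $e_1$, we have $\pi_1(xe_1)=\mathbb EF(x+Z)$, where
$$F(x)=\tfrac12\big(\Phi(x)^{T-1}+\Phi(-x)^{T-1}\big).$$
For $T\ge3$, the function $F$ is even and strictly increasing in $|x|$. Since $|x+Z|$ is stochastically strictly larger than $|Z|$ for $x\ne0$, we get
$$\pi_1(xe_1)>1/T\qquad\text{for } x\neq0.\tag{9}$$
The maximum of $T$ standard normals has density $T\Phi^{T-1}\Phi'$. Hence
$$\partial_1^2\pi_1(0)=\mathbb E\big[(Z^2-1)F(Z)\big]=\frac{\mathbb E[(\max_tZ_t)^2]-1}{T}=:C_T.$$
This is the covariance of two strictly increasing functions of $|Z|$, so $C_T>0$ and $c_T>0$.

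For class $k$, the mean vector in (7) is $m^k=\beta_k(e_1+o(1))$, because $\rho\to0$ and $|\beta_{+1}|\asymp|\beta_{-1}|$. By the definition of $\Delta$,
$$\mathbb E\Delta_k=\tfrac12\big(\pi_1(m^k)-1/T\big)+O\Big(\rho\max_{t,l}\big|\pi_t(m^l)-1/T\big|\Big).$$
We evaluate this along subsequences.

- If $\beta_k\to0$, then (8) gives $\mathbb E\Delta_k=(C_T/4+o(1))\beta_k^2$.
- If $\beta_k$ has a finite nonzero limit, then $\mathbb E\Delta_k$ has a positive limit by (9).
- If $|\beta_k|\to\infty$, then $\pi_1(m^k)\to1/2>1/T$.

Consequently $\mathbb E\Delta_k\asymp\min\{1,\beta_k^2\}$.

If $B_{\pm1}=\infty$, then $\mathbb E\Delta_k\gg n^{-1/2}$. Chebyshev's inequality shows that both coordinates of $\Delta$ are positive and of the order of $\|\Delta\|+n^{-1/2}$, with probability tending to one.

Otherwise, both $B_k$ are finite and $\beta\to0$. The summands of $\Delta$ are bounded and i.i.d., and their covariance tends to $\frac{T-1}{2T^2}I_2$. The Lindeberg central limit theorem gives
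$$\sqrt n\,\Delta\Rightarrow N\Big(\frac{C_T}{4}(B_{+1},B_{-1}),\ \frac{T-1}{2T^2}I_2\Big).$$
The limiting coordinates are independent, and their ratios of mean to standard deviation are $c_TB_k$.

In both cases, $|\Delta_k|/(\|\Delta\|+n^{-1/2})$ is bounded away from zero in probability. Since $\rho\to0$, equation (6) yields $A_k=\mathbf 1\{\Delta_k>0\}+o_P(1)$. This proves the convergence in distribution. When $A_{\pm1}\to1$, the formula for $\mathrm{Err}$ follows from (7). ∎

**Proof of Corollary 4.3.** Choose an orthonormal basis that begins with the two signal directions. Up to scale, realize the coordinates of $\nu$, for every $n$, as the first $d$ terms of a single standard normal sequence. Call its first two terms $G_{+1}$ and $G_{-1}$.

By the strong law of large numbers, $\beta_k=\mathrm{SNR}\cdot G_k(1+o(1))$ almost surely. Conditionally on the sequence, Theorem 4.2 applies with $B_k=BG_k^2$. Dominated convergence and the independence of $G_{+1}$ and $G_{-1}$ complete the proof. ∎

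## D Technical Calculations

This appendix proves Lemma 4.8. The training set is fixed and satisfies the conclusion of Lemma 4.7. Constants may depend on the training set, the head and the initialization.

### D.1 Softmax Probability

View $L$ as a function of $u$. Put $\bar\gamma_i=\sum_ts_{i,t}\gamma_{i,t}$ and $w_i=-\ell'(\bar\gamma_i)/n$. The weights $w_i$ are bounded above and below by positive constants, and
$$g(u):=-\nabla L(u)=\sum_{i,t}w_is_{i,t}(\gamma_{i,t}-\bar\gamma_i)\,x_{i,t}.$$

**Lemma D.1.** *For all $u,\tilde u\in\mathbb R^d$,*
$$\|g(u)\|\asymp\sum_i\big(1-\max_ts_{i,t}\big),\qquad \|g(\tilde u)-g(u)\|\le\big(e^{C\|\tilde u-u\|}-1\big)\|g(u)\|.$$

**Proof.** Let $S_i=\sum_ts_{i,t}|\gamma_{i,t}-\bar\gamma_i|$. Linear independence gives $\|g\|\asymp\sum_iS_i$. Since the scores are distinct,
$$S_i\asymp\sum_{t,t'}s_{i,t}s_{i,t'}|\gamma_{i,t}-\gamma_{i,t'}|\asymp1-\sum_ts_{i,t}^2\asymp1-\max_ts_{i,t}.$$
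This proves the first claim.

With $\bar x_i=\sum_ts_{i,t}x_{i,t}$, we have
$$\nabla^2\bar\gamma_i=\sum_ts_{i,t}(\gamma_{i,t}-\bar\gamma_i)(x_{i,t}-\bar x_i)(x_{i,t}-\bar x_i)^\top.$$
Both this matrix and $\nabla\bar\gamma_i$ are $O(S_i)$, so $\|\nabla g\|\le C\|g\|$. Grönwall's inequality along the segment from $u$ to $\tilde u$ proves the second claim. ∎

### D.2 Dynamics in Logarithmic Time

**Lemma D.2.** *Let $u(r)$, $r\ge0$, be a locally Lipschitz path, and write $g=g(u(r))$. Suppose that, almost everywhere,*
$$\|u'\|\le C\|g\|,\qquad\langle u',g\rangle\ge c\|g\|^2.\tag{10}$$
*Then $g\to0$ and $\|u\|\to\infty$. If in addition*
$$u'=(I+\hat u\hat u^\top)g+o(\|g\|)\qquad\text{as } r\to\infty,\tag{11}$$
*then $u(r)/\log r\to u^*$.*

**Proof.** *Step 1: a selection emerges.* By (10), $L$ decreases and $\int_0^\infty\|g\|^2\,dr<\infty$. By Lemma D.1, $g$ is bounded, never zero, and Lipschitz in $r$. Hence $g\to0$. By the same lemma and continuity, there is a selection $b$ with $s_{i,b_i}\to1$ for every $i$. In particular, $\|u\|\to\infty$.

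Let $L_\infty$ be the limit of $L$. For large $r$, Lemma D.1 gives $0<L-L_\infty\le C\|g\|$. Thus $L'\le-c(L-L_\infty)^2$, and so $L-L_\infty\le C/r$. Cauchy–Schwarz and (10) now give $\int_r^{2r}\|g\|\le C$.

The path therefore moves a bounded distance on $[r,2r]$. By Lemma D.1, $\|g\|$ varies by a bounded factor on this interval, so $\|g\|\le C/r$.

Let $v_j$ be the vectors of Definition 4.6 for $b$, indexed by $j=(i,t)$. Since $s_{i,t}/s_{i,b_i}=e^{-\langle v_j,u\rangle}$, we obtain
$$\langle v_j,u(r)\rangle\ge\log r-C.\tag{12}$$
Moreover, $rg=\sum_jc_j(r)v_j$, where
$$c_j(r)=r\,w_is_{i,t}(\bar\gamma_i-\gamma_{i,t}),\qquad |c_j(r)|\le Cre^{-\langle v_j,u(r)\rangle}\le C.\tag{13}$$
For large $r$, the sign of $c_j(r)$ is that of $\gamma_{i,b_i}-\gamma_{i,t}$.

*Step 2: rescaling.* Take any sequence $\theta_l\to\infty$, and set $V_l(x)=u(e^{\theta_lx})/\theta_l$ for $x\ge0$. These paths are uniformly Lipschitz, and $V_l(0)\to0$. Along a subsequence, $V_l\to V$ locally uniformly, and the functions $x\mapsto c_j(e^{\theta_lx})$ converge weak-$*$ in $L^\infty$ to limits $\bar c_j$.

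By (12), $\langle v_j,V(x)\rangle\ge x$. Thus $V(x)\neq0$ for $x>0$, and $\hat V_l\to\hat V$ locally uniformly there. Passing to the limit in (11) gives, almost everywhere,
$$V'=(I+\hat V\hat V^\top)G,\qquad G=\sum_j\bar c_jv_j,\qquad \bar c_j\,(\gamma_{i,b_i}-\gamma_{i,t})\ge0.\tag{14}$$
By (13), $\bar c_j=0$ almost everywhere on the open set where $\langle v_j,V(x)\rangle>x$.

*Step 3: identification of the limit.* The function $U(x)=V(x)/x$ is bounded and satisfies $\langle v_j,U\rangle\ge1$. At almost every $x$ with $\bar c_j(x)\ne0$, the function $\langle v_j,U\rangle$ attains its minimum value $1$, so its derivative vanishes. Hence $\langle G,U'\rangle=0$ almost everywhere.

Let $J=I-\frac12\hat U\hat U^\top$, the inverse of $I+\hat U\hat U^\top$. Since $V'=U+xU'$, equation (14) becomes
$$G=\tfrac12U+xJU'.\tag{15}$$
Taking the inner product with $U'$ gives
$$(\|U\|^2)'=-4x\langle U',JU'\rangle\le-2x\|U'\|^2.$$
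Thus $\|U\|$ is nonincreasing, and $\int_0^1\|xU'\|^2\,dx/x<\infty$.

We can therefore choose points $x_m\downarrow0$, outside all the exceptional null sets, such that $x_mU'(x_m)\to0$. Passing to a subsequence, we may also assume that $U(x_m)\to U_0$ and $\bar c_j(x_m)\to c_j^0$. By (15), $U_0=2\sum_jc_j^0v_j$. If $c_j^0\ne0$, then $\langle v_j,U(x_m)\rangle=1$ for large $m$. Hence $U_0$ is tight for $b$.

By Lemma 4.7, every $c_j^0$ is positive. The sign condition in (14) then forces $b=o$, and the KKT conditions give $U_0=u^*$.

Finally, $U(1)$ is feasible for the max-margin problem, and $\|U(1)\|\le\|U_0\|$. The minimizer is unique, so $U(1)=u^*$. Since the sequence $\theta_l$ was arbitrary, $u(r)/\log r\to u^*$. ∎

### D.3 Proof of Lemma 4.8

Put
$$\xi=\|p\|^2,\qquad D=WW^\top-pp^\top,\qquad K=\frac{\xi I+W^\top W}{1+\xi}.$$
Let $\delta=|\lambda_{\min}(D(0))|/2$, which is positive by (A4). We first show that, whenever $\|D-D(0)\|\le\delta$,
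$$cI\preceq K\preceq CI,\qquad \|u\|=\xi+O(1),\qquad K=I+\hat u\hat u^\top+o(1)\ \text{ as }\|u\|\to\infty.\tag{16}$$

If $\lambda_{\min}(D)\ge\delta$, then $W^\top W\succeq\delta I$, because $W$ is square. Otherwise $\lambda_{\min}(D)\le-\delta$, and so $\xi\ge\delta$. Together with $\|W\|^2\le\xi+C$, this proves the first claim. The second follows from $\|u\|^2=\xi^2+p^\top Dp$. For the third, write
$$W^\top W=uu^\top/\xi+W^\top(I-\hat p\hat p^\top)W.$$
The last term has the same norm as $(I-\hat p\hat p^\top)D(I-\hat p\hat p^\top)$, so it is bounded. This proves (16).

**Gradient flow.** The equations are $\dot W=pg^\top$ and $\dot p=Wg$. They have a global solution because $g$ is bounded, and they conserve $D$. In the time variable $r=\int_0^\tau(1+\xi)$, we have $du/dr=Kg$.

By (16), condition (10) holds. The first part of Lemma D.2 gives $\|u\|\to\infty$, so (11) holds as well. Hence $u/\log r\to u^*$. Since $\xi=O(\log r)$, we have $cr/\log r\le\tau\le r$ for large $r$. Therefore $\log r/\log\tau\to1$.

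**Gradient descent.** The excess loss
$$\mathcal E=L-\frac1n\sum_i\ell(\gamma_{i,o_i})$$
is comparable to $\sum_i(1-s_{i,o_i})$. By Lemma D.1, there is $\mathcal E_0>0$ such that $\|g\|\asymp\mathcal E$ whenever $\mathcal E\le\mathcal E_0$.

Gradient flow reaches $\mathcal E\le\mathcal E_0/2$ in finite time, and Euler's method converges to the flow on bounded time intervals. Hence there is a constant $\xi_0$ such that, for every small $\alpha$, some iterate satisfies $\mathcal E\le\mathcal E_0$, $\xi\le\xi_0$ and $\|D-D(0)\|\le\delta/2$. We prove by induction that, from this iterate on,
$$\mathcal E\le\mathcal E_0,\qquad \xi\le\xi_0+C_1\log\frac{\mathcal E_0}{\mathcal E},\qquad \|D-D(0)\|\le\delta-\frac{\delta\,\mathcal E}{2\mathcal E_0},\tag{17}$$
for a suitable constant $C_1$.

Assume (17) at the current iterate, and mark the next iterate by $+$. Put $\tilde\alpha=\alpha(1+\xi)$. By (17), $(1+\xi)\|g\|$ is bounded in terms of $C_1$. Thus, for any given $C_1$, taking $\alpha$ small makes $\tilde\alpha\|g\|$ uniformly as small as we wish.

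The update is
$$u^+-u=\tilde\alpha Kg+\alpha^2\langle u,g\rangle g.$$
Interpolate it linearly over an $r$-interval of length $\tilde\alpha$. By (16) and Lemma D.1, on this interval,
$$u'(r)=Kg+O(\tilde\alpha\|g\|^2),\qquad g(u(r))=g+O(\tilde\alpha\|g\|^2).\tag{18}$$
Hence (10) holds there, and $\mathcal E-\mathcal E^+\ge c\tilde\alpha\|g\|^2$. Direct expansion then gives
$$\xi^+-\xi=2\alpha\langle u,g\rangle+\alpha^2\|Wg\|^2\le C\tilde\alpha\|g\|\le C_2\log(\mathcal E/\mathcal E^+),$$
$$\|D^+-D\|=\alpha^2\big\|\,\|g\|^2pp^\top-Wgg^\top W^\top\big\|\le C_2\,\alpha\,(\mathcal E-\mathcal E^+).$$
Once $\tilde\alpha\|g\|$ is small, the constant $C_2$ does not depend on $C_1$ or $\alpha$. Choosing $C_1=C_2$, and then $\alpha_0$ small enough, closes the induction.

The interpolated path thus satisfies (10), so $g\to0$ and $\|u\|\to\infty$. By (17),
$$\tilde\alpha\|g\|\le C\mathcal E\big(1+\log(\mathcal E_0/\mathcal E)\big)\to0.$$
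Now (16) and (18) give (11), and Lemma D.2 yields $u/\log r\to u^*$. Each step advances $r$ by at least $\alpha$ and, for large $r$, by at most $C\log r$. Therefore $\log r/\log\tau\to1$, which completes the proof. ∎
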